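# Kalai-Smorodinsky solutions of linear bi-objective 0-1 problems from O(n log n) ε-constraint subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many scalarized subproblems are needed to find the Kalai-Smorodinsky (KS) solutions of a bi-objective combinatorial optimization (BOCO) problem with integer objective values. The two-phase method of Nguyen, Nguyen and Nguyen [16] solves $O(\log U)$ weighted-sum and $\epsilon$-constraint subproblems, where $U$ is the sum of the ranges of the two objectives on the Pareto front. It is weakly polynomial when these subproblems are polynomial. For linear objectives in $n$ binary variables, we find all KS solutions with $O(\min\{n\log n,\log U,N\})$ $\epsilon$-constraint subproblems, where $N$ is the size of the Pareto front. The method uses no weighted sum, and it is strongly polynomial whenever the $\epsilon$-constraint problem is. For $d$ linear objectives and given reference points, $O(dn\log n)$ subproblems suffice to find one KS solution.

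For two objectives, we also prove lower bounds for randomized algorithms that access the feasible set only by minimizing weighted sums over boxes of the objective space. Our bound is optimal if the algorithm is not given the objective coefficients. If it is given them, our bound remains optimal among polynomial-time algorithms under a subset-sum pseudorandomness assumption. With known coefficients and unlimited computation, the optimal number of subproblems is $\Theta(\min\{n,\log U,N\})$.

**Keywords:** Bi-Objective Combinatorial Optimization, Kalai-Smorodinsky solution, Strongly Polynomial Algorithm, Oracle Complexity

## 1 Introduction

In Bi-Objective Combinatorial Optimization (BOCO), each feasible structure, such as a spanning tree or a knapsack packing, is evaluated by two criteria. The Pareto front may have exponentially many points [5], so one often wants a single compromise that can be computed without listing the front.

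The Kalai-Smorodinsky (KS) solution [11] is such a compromise. On a finite set of outcomes, it minimizes the largest concession, each concession being measured relative to the range of its objective [15]. Nguyen, Nguyen and Nguyen [16] brought this rule to general BOCO problems and showed that there are always one or two KS solutions. Their two-phase method applies bisection first to a weighted-sum problem and then to an $\epsilon$-constraint problem. If both can be solved in polynomial time, it runs in weakly polynomial time [16, Theorem 7]. Its $O(\log U)$ bound on the number of subproblems depends on the sum $U$ of the two ranges, and no lower bound is given.

Computing a KS solution is a weighted Tchebycheff problem. Strongly polynomial algorithms for such problems are known for particular structures [12], and their approximability is studied in [2]. For general linear objectives in $n$ binary variables, the best size-independent bound we know follows from the preprocessing of Frank and Tardos [6]. It replaces the normalized coefficients by integers of $O(n^3)$ bits, so bisection takes $O(n^3)$ subproblems, posed on a modified instance. For the related problem of minimizing a ratio of linear functions, Dadush, Koh, Natura and Végh [4] obtained $O(n\log n)$ calls to a linear optimization oracle. Their Newton method relies on the concavity of a parametric value function, whereas the value of the $\epsilon$-constraint problem is a step function.

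We make three contributions.

(i) For linear objectives, we find all KS solutions with $O(\min\{n\log n,\log U,N\})$ $\epsilon$-constraint subproblems on the original instance, where $N$ is the number of efficient solutions (Theorem 1). The bound $O(\min\{\log U,N\})$ holds without linearity. The weighted-sum problem is not needed, and in the linear case a strongly polynomial algorithm for the $\epsilon$-constraint problem gives one for the KS solutions (Theorem 2).

(ii) We extend the method to $d$ linear objectives with given reference points, a direction proposed in [16] (Theorem 3).

(iii) For two objectives, we prove matching lower bounds for algorithms that access the feasible set only by minimizing weighted sums over boxes. The bound in (i) is optimal when the coefficients are hidden (Theorem 4). When they are known, unlimited computation replaces $n\log n$ by $n$ (Theorem 5), but polynomial-time algorithms cannot do so under a subset-sum assumption (Theorem 6).

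Several ingredients come from earlier work. Our search uses doubling steps, as in unbounded search [1], and asks for improvements of a prescribed size, as in geometric scaling [18]. As in [4], the analysis uses a lemma of Goemans on geometrically decreasing subset sums [17]. Goldmann showed that lemma to be tight using Håstad's construction [8]; see [7]. A long decreasing sequence does not by itself force many queries, so our lower bound needs a family of choices at every scale. We obtain it from a construction in the style of the coin-weighing matrices of Lindström [13] and of Cantor and Mills [3].

Section 2 fixes the definitions. Section 3 describes and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2 Kalai-Smorodinsky solution(s) for BOCO

### 2.1 Preliminaries

Let $\mathcal X\subseteq\{0,1\}^n$ be nonempty, with $n\ge2$, and let $f_1,f_2:\mathcal X\to\mathbb Z$ be minimized. The instance is *linear* if $f_i(x)=p_i\cdot x$ with $p_i\in\mathbb Z^n$. As in [16], a *solution* is a pair $(f_1(x),f_2(x))$ with $x\in\mathcal X$. It is *efficient* if no other solution is componentwise at most it. We write $\mathcal S$ for the set of efficient solutions and $N=|\mathcal S|$.

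We use two subproblems. For $\alpha\in[0,1]$, the problem $\mathcal F(\alpha)$ minimizes $(1-\alpha)f_1+\alpha f_2$. For $\epsilon\in\mathbb Q\cup\{\infty\}$, the $\epsilon$-constraint problem is

$$
\operatorname{lexmin}\,\{(f_1(x),f_2(x)) : x\in\mathcal X,\ f_2(x)\le\epsilon\}. \tag{$\mathcal P(\epsilon)$}
$$

When it is feasible, its answer is efficient, since a dominating solution would be feasible and lexicographically smaller.

### 2.2 Definition of KS solution(s)

The *Utopia point* $(f_1^U,f_2^U)$ and the *Nadir point* $(f_1^N,f_2^N)$ are the componentwise minimum and maximum of $\mathcal S$. Put

$$
P=f_1-f_1^U,\quad Q=f_2-f_2^U,\quad P_{\max}=f_1^N-f_1^U,\quad Q_{\max}=f_2^N-f_2^U,
$$

and $U=P_{\max}+Q_{\max}$. If $N=1$, the only efficient solution is the KS solution. Otherwise $P_{\max}$ and $Q_{\max}$ are positive.

**Definition 1** (KS solution [16]). A KS solution is an efficient solution that minimizes $\rho=\max\{P/P_{\max},\,Q/Q_{\max}\}$. The minimum is denoted by $\rho^*$.

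Each KS solution has $P=\rho^*P_{\max}$ or $Q=\rho^*Q_{\max}$, and two efficient solutions cannot share a coordinate. Hence there are at most two KS solutions [16, Theorem 1].

For $f_2^U\le\epsilon<f_2^N$, integrality shows that $\mathcal P(\epsilon)$ amounts to minimizing $P+Q/Q_{\max}$ under the same constraint. This is the revised $\epsilon$-constraint problem of [16]. Outside this range, $\mathcal P(\epsilon)$ is infeasible or has the answer $(f_1^U,f_2^N)$.

## 3 A nested search for finding KS solution(s)

Bisection may spend many steps on scales at which the Pareto front has no structure. We instead take every step size from an improvement that has actually been observed.

### 3.1 The search procedure

Let $Y$ be a finite nonempty set, let $\varphi:Y\to\mathbb Q$, and let $\varphi^*=\min_Y\varphi$. Suppose that a routine TEST$(\tau)$ returns some $y'\in Y$ with $\varphi(y')\le\tau$, and fails exactly when there is none. The following procedure updates one incumbent $y\in Y$, shared by all recursive calls.

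**Algorithm 1** DESCEND$(g)$

**Input:** A step size $g>0$ and the incumbent $y$.
**Output:** An updated incumbent with $\varphi(y)-\varphi^*<g$.

1. **while** TEST$(\varphi(y)-g)$ returns an element $y'$ **do**
2. &emsp; $\delta\leftarrow\varphi(y)-\varphi(y')$, then $y\leftarrow y'$
3. &emsp; DESCEND$(2\delta)$
4. **end while**

Let $\Lambda(\varphi)$ be the number of intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain a difference of two values of $\varphi$.

**Lemma 1.** *Suppose that distinct values of $\varphi$ differ by at least $g_0>0$. Then DESCEND$(g_0)$ ends with $\varphi(y)=\varphi^*$ after at most $\min\{2|Y|-1,\ 8\Lambda(\varphi)+1\}$ tests.*

*Proof.* Each successful test decreases $\varphi(y)$, so the number $s$ of successes is at most $|Y|-1$. Each success starts one recursive call, and each call ends with exactly one failure. Thus there are $2s+1$ tests.

When DESCEND$(g)$ returns, its last test has failed, so $\varphi(y)-\varphi^*<g$. For $g=g_0$ this gives optimality. Moreover, every improvement $\delta$ made during DESCEND$(g)$ is at least $g$. This includes its recursive calls, because their step sizes exceed $g$.

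Fix $a=2^k$ and consider the first improvement $\delta\in[a,2a)$, if there is one. It is followed by DESCEND$(2\delta)$, during which all improvements are at least $2a$. When that call returns, $\varphi(y)-\varphi^*<2\delta<4a$. At most three later improvements can therefore be at least $a$. So at most four improvements lie in $[a,2a)$, and $s\le4\Lambda(\varphi)$. □

The next lemma is due to Goemans [17]; see also [4, Lemma 3.5]. We include a proof of the sparse form that we need.

**Lemma 2.** *Let $c\in\mathbb R^D$, and let $v_1,\dots,v_q\in\{-1,0,1\}^D$ have at most $k$ nonzero entries each. If $c\cdot v_q>0$ and $c\cdot v_i\ge2\,c\cdot v_{i+1}$ for all $i<q$, then $q\le1+(D+1)\log_2(3\sqrt k)$.*

*Proof.* Consider the polyhedron

$$
\{z\in\mathbb R^D:\ v_q\cdot z\ge1,\quad (v_i-2v_{i+1})\cdot z\ge0\ \text{ for } i<q\}.
$$

It contains a multiple of $c$. A minimal face is the solution set of some linearly independent constraints taken as equations. Choose a nonsingular square submatrix using all these rows, and set the other coordinates to zero. This gives a point $z$ of the polyhedron.

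The rows are integral and have Euclidean norm at most $3\sqrt k$. The right-hand side has a single nonzero entry, equal to 1. Cramer's rule and Hadamard's inequality give $\|z\|_\infty\le(3\sqrt k)^{D-1}$. Hence

$$
2^{q-1}\le v_1\cdot z\le k(3\sqrt k)^{D-1}\le(3\sqrt k)^{D+1}.\qquad\square
$$

**Lemma 3.** *If every value of $\varphi$ is a value on $\{0,1\}^n$ of one of $d$ fixed affine functions, then $\Lambda(\varphi)=O(dn\log n)$.*

*Proof.* Collect the coefficients and constant terms of the functions in $c\in\mathbb R^{d(n+1)}$. Every difference of two values is $c\cdot v$, where $v\in\{-1,0,1\}^{d(n+1)}$ has at most $2n+2$ nonzero entries. Choose one difference from each interval counted by $\Lambda(\varphi)$, sort them decreasingly, and keep every second one. Consecutive retained terms have ratio greater than 2. Lemma 2 therefore bounds $\lceil\Lambda(\varphi)/2\rceil$ by $O(dn\log n)$. □

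### 3.2 Computing the KS solution(s)

We run the search twice with $Y=\mathcal S$. The first run finds the reference points and can be skipped when they are given. The second run minimizes $\rho$.

**Algorithm 2** Determine all KS solutions

**Input:** A BOCO problem with a solver for $\mathcal P(\epsilon)$.
**Output:** The set of KS solutions.

1. Solve $\mathcal P(\infty)$ to obtain $y^0=(f_1^U,f_2^N)$.
2. Set $y\leftarrow y^0$ and $\varphi\leftarrow f_2$. Let TEST$(\tau)$ solve $\mathcal P(\tau)$. Run DESCEND$(1)$ to obtain $y=(f_1^N,f_2^U)$.
3. If $y=y^0$, return $\{y\}$.
4. Set $y\leftarrow y^0$ and $\varphi\leftarrow\rho$. Let TEST$(\tau)$ solve $\mathcal P(f_2^U+\tau Q_{\max})$ and succeed if there is an answer and it has $P\le\tau P_{\max}$.
5. Run DESCEND$(1/(P_{\max}Q_{\max}))$.
6. Solve $\mathcal P(f_2(y)-1)$. If it has an answer $y''$ with $\rho(y'')=\rho(y)$, return $\{y,y''\}$. Otherwise return $\{y\}$.

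### 3.3 Proof of correctness and complexity

**Theorem 1.** *Algorithm 2 returns all KS solutions after $O(1+\min\{\log(U+1),N\})$ calls to $\mathcal P(\epsilon)$, with $O(1)$ arithmetic operations and comparisons per call. On linear instances, the number of calls is*

$$
O\big(1+\min\{n\log n,\ \log(U+1),\ N\}\big).
$$

*Proof.* The test in step 2 is valid, and $f_2$ is integral. By Lemma 1, this step finds the efficient solution with least $f_2$, namely $(f_1^N,f_2^U)$. It equals $y^0$ exactly when $N=1$.

The test in step 4 is also valid. A solution with $\rho\le\tau$ exists exactly when the least $P$ subject to $Q\le\tau Q_{\max}$ is at most $\tau P_{\max}$. All values of $\rho$ are multiples of $1/(P_{\max}Q_{\max})$, so step 5 ends at a KS solution $y$.

This $y$ has the least $P$ among the KS solutions. Indeed, either $y=y^0$, or $y$ was returned by a test with $\tau\ge\rho^*$, in which every KS solution was feasible. A second KS solution $y'$ thus has $f_2(y')<f_2(y)$ and is feasible in step 6. The answer $y''$ then satisfies $f_1(y'')\le f_1(y')$ and $f_2(y'')<f_2(y)$. So $y''$ is a KS solution different from $y$, and $y''=y'$. Conversely, any $y''$ accepted in step 6 is a KS solution.

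It remains to count the calls. Positive differences of $f_2$ on $\mathcal S$ lie in $[1,Q_{\max}]$, and those of $\rho$ lie in $[1/(P_{\max}Q_{\max}),1]$. Hence $\Lambda=O(\log(U+1))$ in both runs. On linear instances, Lemma 3 with $d\le2$ also gives $\Lambda=O(n\log n)$. Lemma 1, with $|Y|=N$, yields the stated bounds. □

From now on we assume $N\ge2$ and omit the additive constants. Steps 4–6 and their analysis also apply when the Nadir point is replaced by an integer upper estimate, as is done in [16].

**Hypothesis 1.** The instances are linear, and $\mathcal P(\epsilon)$ can be solved in strongly polynomial time.

**Theorem 2.** *Under Hypothesis 1, all KS solutions can be determined in strongly polynomial time. If $\mathcal P(\epsilon)$ is only polynomial and the objective values have polynomial encoding length, they can be determined in polynomial time, without linearity and without $\mathcal F(\alpha)$.*

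*Proof.* Each step size is an initial value or twice a difference of two values of $\varphi$. Every number in Algorithm 2 is therefore obtained from a bounded number of objective values by a bounded number of arithmetic operations, and has polynomial encoding length. No rounding is used. Both statements now follow from Theorem 1. □

For the knapsack and spanning tree problems treated in [16], $\mathcal P(\epsilon)$ is NP-hard. For them, Theorem 1 bounds the number of solver calls only.

### 3.4 More than two objectives

Let $f_1,\dots,f_d$ be linear with integer coefficients. Suppose that the Utopia point and positive integer ranges $M_1,\dots,M_d$ are given, for example from a disagreement point. Put $\rho_i=(f_i-f_i^U)/M_i$. A KS solution is an efficient solution minimizing $\max_i\rho_i$.

Following Imai [9], a *lexicographic KS solution* is a solution whose ratios, sorted in non-increasing order, are lexicographically least. Every such solution is a KS solution.

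The subproblem now minimizes $(f_1,\dots,f_d)$ lexicographically subject to $f_i\le\epsilon_i$ for $i\ge2$. By inspecting $f_1$ in its answer, one call finds an efficient solution satisfying given upper bounds on all $d$ objectives, or shows that there is none.

**Theorem 3.** *In this setting, one KS solution can be found with $O(dn\log n)$ calls. There are at most $d!$ lexicographic KS solutions, and all can be found with $O(d!\,dn\log n)$ calls.*

*Proof.* Let $t_1\ge\dots\ge t_d$ be the common sorted ratios of the lexicographic KS solutions. Each such solution is determined by a permutation of this vector, so there are at most $d!$.

Suppose that $t_1,\dots,t_k$ are known, where $0\le k<d$. For an injection $\pi:\{1,\dots,k\}\to\{1,\dots,d\}$, let $Y_\pi$ consist of the efficient solutions with $\rho_{\pi(l)}\le t_l$ for all $l\le k$. Let $\varphi_\pi$ be the largest $\rho_i$ with $i$ outside the image of $\pi$. We claim that

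$$
t_{k+1}=\min_\pi\ \min_{Y_\pi}\varphi_\pi .
$$

A lexicographic KS solution attains $t_{k+1}$ for a suitable $\pi$. A solution with value $t<t_{k+1}$ would have sorted ratios componentwise at most $(t_1,\dots,t_k,t,\dots,t)$, contradicting lexicographic minimality. This proves the claim.

One call finds an element of $Y_\pi$ or shows that it is empty, and one call implements TEST. By Lemmas 1 and 3 with $g_0=(\max_iM_i)^{-2}$, each inner minimum takes $O(dn\log n)$ calls. The case $k=0$ proves the first statement. Over all $k$ there are fewer than $2\,d!$ injections.

Finally, use each permutation of $(t_1,\dots,t_d)$ as a vector of upper bounds on the ratios. By minimality, any solution satisfying these bounds meets all of them with equality. Thus $d!$ further calls list the lexicographic KS solutions. □

## 4 Lower bounds on the number of subproblems

We return to two objectives. An algorithm receives the number of variables and the Utopia and Nadir points. It accesses $\mathcal X$ only through *box queries*

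$$
\min\{(1-\alpha)f_1(x)+\alpha f_2(x):\ x\in\mathcal X,\ a_1\le f_1(x)\le b_1,\ a_2\le f_2(x)\le b_2\}.
$$

It chooses $\alpha\in[0,1]$ and the four *thresholds* $a_1,b_1,a_2,b_2$, which may be infinite. The answer is an optimal decision vector together with its objective values, or a report of infeasibility. Ties are broken lexicographically in $(f_1,f_2)$. Both $\mathcal F(\alpha)$ and $\mathcal P(\epsilon)$ are box queries.

The algorithm may be randomized. On every instance, it must output the objective values of a KS solution with probability at least $2/3$.

Below, $n$, $U$ and $N$ are upper bounds on the three instance parameters. An algorithm *needs $\Omega(\mu)$ queries* if, for all sufficiently large $\mu$, its expected number of queries is $\Omega(\mu)$ on some linear instance within these bounds.

### 4.1 Nested Pareto fronts

Fix integers $K\ge2$ and $\lambda_K\ge1$, and put $\lambda_j=32^{K-j}\lambda_K$. Choose digits $s_1,\dots,s_{K-1}$ independently and uniformly from $\{20,\dots,27\}$. For $0\le j<K$, define

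$$
c_j=\sum_{i=1}^{j}s_i\lambda_i,\qquad J_j=[c_j,\ c_j+\lambda_j).
$$

Given $s_1,\dots,s_j$, the eight possible intervals $J_{j+1}$ are disjoint subsets of $J_j$.

**Definition 2.** A *nested instance* has $2K$ feasible decision vectors. For each $0\le j<K$, two of them form *level $j$* and have values $(\ell_j,u_j)$ and $(u_j,\ell_j)$, where

$$
|\ell_j-c_j-2\lambda_{j+1}|\le\lambda_{j+1},\qquad |u_j-c_j-30\lambda_{j+1}|\le\lambda_{j+1}. \tag{1}
$$

**Lemma 4.** *A nested instance has $2K$ efficient solutions and $P_{\max}=Q_{\max}<\lambda_0$. Its KS solutions are those of level $K-1$. If no threshold of a query lies in $J_j$, then deleting all levels beyond $j$ does not change the answer.*

*Proof.* By (1), we have $\ell_j,u_j\in J_j$ and $\ell_j<u_j$. Moreover, for $j<K-1$,

$$
\frac{\ell_j+u_j}{2}\le c_j+17\lambda_{j+1},\qquad J_{j+1}\subseteq[c_j+20\lambda_{j+1},\,c_j+28\lambda_{j+1}),\qquad u_j\ge c_j+29\lambda_{j+1}.
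$$

Thus $\ell_0<\dots<\ell_{K-1}<u_{K-1}<\dots<u_0$. All solutions are efficient, the Utopia point is $(\ell_0,\ell_0)$, and the Nadir point is $(u_0,u_0)$. The function $\rho$ is least at level $K-1$.

All coordinates of levels $j,j+1,\dots$ lie in $J_j$. If no threshold lies there, these solutions are either all infeasible or all feasible. In the second case, the two solutions of level $j$ have average weighted value $(\ell_j+u_j)/2$. Both coordinates of every deeper solution exceed this number, so no deeper solution is optimal. □

Let $T$ be the number of queries. We regard the output as an additional query whose only threshold is the reported value of $f_1$. Let $\theta_j$ be the index of the first query with a threshold in $J_j$, or $\infty$ if there is none. For $0\le j\le K-2$, let $A_j$ be the event $\theta_j=\theta_{j+1}<\infty$.

In the *$j$-truncated run*, queries are answered from levels $0,\dots,j$ only, and the run stops at the first query with a threshold in $J_j$. By Lemma 4, it agrees with the true run up to the choice of that query. Hence $A_j$ occurs exactly when the stopping query exists and has a threshold in $J_{j+1}$.

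**Lemma 5.** *The following statements hold.*

*(a) $\mathbb E[T]\ge\sum_{j=0}^{K-2}\big(\tfrac23-\Pr[A_j]\big)$.*

*(b) Suppose that $s_{j+1}$ is independent of the collection formed by $s_1,\dots,s_j$, the algorithm's input, and the vectors and values of levels $0,\dots,j$. Then the $j$-truncated run stops at a query with a threshold in $J_{j+1}$ with probability at most $1/2$.*

*Proof.* (a) If the output is correct, then $\theta_0\le\dots\le\theta_{K-1}\le T+1$. So $T$ is at least the number of strict increases in this sequence, which gives

$$
T\ge\sum_{j=0}^{K-2}\big(\mathbf 1_{\rm correct}-\mathbf 1_{A_j}\big).
$$

This inequality is trivial when the output is wrong. Take expectations.

(b) Condition on the stated collection and on the algorithm's random bits. The stopping query, if any, is then fixed. Its thresholds meet at most four of the eight equally likely intervals $J_{j+1}$. □

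If the condition in (b) holds for every $j$, then $\mathbb E[T]\ge(K-1)/6$.

All our instances are built from a list $W$ of integers. The decision vectors have the form $x=(x',x'')$, with $f_1(x)=W\cdot x'$ and $f_2(x)=W\cdot x''$. To specify $\mathcal X$, it suffices to write each $\ell_j$ and $u_j$ as a subset sum of $W$.

### 4.2 Hidden coefficients

We now encode $K$ levels with $O(K/\log K)$ variables. For an integer $m\ge12$, put

$$
\nu=2^m,\qquad h=\Big\lfloor\frac{m-2}{10}\Big\rfloor,\qquad R=32^h,\qquad L=\frac\nu2,\qquad K=hL,\qquad \lambda_K=\nu .
$$

Then $K=\Theta(\nu\log\nu)$ and $32\le R\le2^{m/2-1}$. For $0\le b<L$, let $\sigma_b=\lambda_{h(b+1)}=\nu R^{L-1-b}$.

**Lemma 6.** *There are integers $w_V$, indexed by the $\nu$ subsets $V$ of $\{1,\dots,m\}$, such that for all $0\le b<L$ and $0\le k\le R$, some family $\mathcal V_{b,k}$ of subsets satisfies*

$$
\Big|\sum_{V\in\mathcal V_{b,k}}w_V-k\sigma_b\Big|\le\sigma_b .
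$$

*The integers and the families depend only on $m$ and can be computed in time polynomial in $\nu$.*

*Proof.* Let $G_0,\dots,G_{L-1}$ be $L$ largest subsets of $\{1,\dots,m\}$, in non-increasing order of size. Each has size at least $m/2$, and so has at least $R$ subsets of even size. Define

$$
w_V=\sum_{a=0}^{L-1}(-1)^{|G_a\cap V|}\,2^{|G_a|-m}\,\sigma_a .
$$

These are integers because $2^m$ divides each $\sigma_a$.

Fix $k$ subsets of $G_b$ of even size. Let $\mathcal V_{b,k}$ consist of all $V$ for which $V\cap G_b$ is one of them. This family has $k2^{m-|G_b|}$ members. In the sum of $w_V$ over the family, the index $a$ contributes as follows.

- If $a=b$, all signs are positive, and the contribution is $k\sigma_b$.
- If $G_a\not\subseteq G_b$, toggling a fixed element of $G_a\setminus G_b$ preserves the family and reverses the sign. The contribution is zero.
- If $G_a\subsetneq G_b$, then $a>b$. The contribution has absolute value at most $k2^{|G_a|-|G_b|}\sigma_a\le k\sigma_a/2$.

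The total error is at most $\frac k2\sum_{a>b}\sigma_a\le\frac{R}{2(R-1)}\,\sigma_b\le\sigma_b$. □

**Theorem 4.** *Every algorithm that is not given the objective coefficients needs $\Omega(\min\{n\log n,\log U,N\})$ box queries.*

*Proof.* Let $W$ consist of the $\nu$ numbers $w_V$ and the $L$ numbers $c_{hb}$, $0\le b<L$. The instance has $3\nu$ variables.

Fix a level $j$ and put $b=\lfloor j/h\rfloor$. For $e\in\{2,30\}$, consider the offset

$$
c_j+e\lambda_{j+1}-c_{hb}.
$$

It is a multiple of $\sigma_b$, because $j+1\le h(b+1)$. It lies in $[0,R\sigma_b)$, because $J_j\subseteq J_{hb}$ and $\lambda_{hb}=R\sigma_b$. So it equals $k\sigma_b$ for some integer $0\le k<R$. Use the subset sum

$$
c_{hb}+\sum_{V\in\mathcal V_{b,k}}w_V \tag{2}
$$

as $\ell_j$ for $e=2$ and as $u_j$ for $e=30$. Since $\sigma_b\le\lambda_{j+1}$, Lemma 6 gives (1).

The vectors and values of levels $0,\dots,j$ depend only on $s_1,\dots,s_j$. The reference points depend on no digit. Lemma 5 therefore gives $\mathbb E[T]\ge(K-1)/6$, and some choice of digits attains this bound.

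The instance has $O(\nu)$ variables and $2K$ efficient solutions, and its two ranges sum to less than $2\lambda_0=2^{O(K)}$. Choose the largest $m$ for which these quantities respect the bounds $n$, $N$ and $U$. Increasing $m$ by one multiplies $K$ by at most four. Since $K=\Theta(\nu\log\nu)$, we obtain $K=\Omega(\min\{n\log n,\log U,N\})$. □

### 4.3 Known coefficients

In the preceding instances, the coefficients $c_{hb}$ would reveal most of the digits. Knowing the coefficients does help in general, if computation is free.

**Theorem 5.** *If the coefficients are given and running time is unrestricted, the optimal number of box queries on linear instances is $\Theta(\min\{n,\log U,N\})$.*

*Proof.* The value $\rho^*$ is among the at most $2^{n+1}$ values that $P/P_{\max}$ and $Q/Q_{\max}$ take on $\{0,1\}^n$. Bisection over their sorted list, using the test in step 4 of Algorithm 2, takes $O(n)$ calls. Running it alternately with Algorithm 2 gives the upper bound.

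For the lower bound, take any $K\ge2$ and put

$$
\lambda_K=1,\qquad \ell_j=c_j+2\lambda_{j+1},\qquad u_j=c_j+30\lambda_{j+1},\qquad W=(1,2,4,\dots,2^{5K-1}).
$$

Represent $\ell_j$ and $u_j$ by their binary expansions. The list $W$ depends on no digit, so Lemma 5 gives $\mathbb E[T]\ge(K-1)/6$. The instance has $10K$ variables, $2K$ efficient solutions, and ranges below $32^K$. Choose $K$ as large as the bounds allow. □

The first algorithm in this proof sorts exponentially many numbers. We show that its saving is not available in polynomial time, under the following assumption.

**Hypothesis 2.** Let $\nu$ be a power of two and let $M=\nu^\nu$. Choose $r\in\{0,\dots,M-1\}^\nu$, $z\in\{0,1\}^\nu$ and $\xi\in\{0,\dots,M-1\}$ uniformly and independently. Every randomized polynomial-time algorithm has advantage $\nu^{-\omega(1)}$ in distinguishing $(r,\ r\cdot z\bmod M)$ from $(r,\xi)$.

This is the decisional subset-sum assumption at density $1/\log_2\nu$; see [10, 14]. It is unproved, and only Theorem 6 uses it.

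**Theorem 6.** *Assume Hypothesis 2. Every algorithm that is given the coefficients and runs in time polynomial in their encoding length needs $\Omega(\min\{n\log n,\log U,N\})$ box queries.*

*Proof.* Use the parameters of Section 4.2. Since $5K\le m\nu/4$, we have $\lambda_0=2^{m+5K}\le M$. Choose $r$ as in Hypothesis 2 and independent uniform vectors $z_0,\dots,z_{L-1}\in\{0,1\}^\nu$. Put

$$
e_b=(c_{hb}-r\cdot z_b)\bmod M .
$$

Since $0\le c_{hb}<M$, there is an integer $0\le\kappa_b\le\nu$ with

$$
c_{hb}=e_b+r\cdot z_b-\kappa_bM. \tag{3}
$$

Let $W$ consist of the numbers $w_V$, the numbers $e_b$, the entries of $r$, and $\nu$ copies of $-M$. Substitute (3) into (2), using the first $\kappa_b$ copies of $-M$. This gives a nested instance with the same objective values as in Theorem 4. It has $7\nu$ variables and encoding length polynomial in $\nu$.

We first extend Hypothesis 2 to $L$ samples. Given $r$, a list $(\xi_0,\dots,\xi_{L-1})$ of independent random subset sums modulo $M$ is indistinguishable from a uniform list. Indeed, one may place a single challenge at a random position, generate subset sums before it, and generate uniform values after it. This reduces the advantage by a factor of exactly $L$.

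Now consider the following distinguisher, which receives $r$ and such a list.

1. Choose $j\in\{0,\dots,K-2\}$ uniformly, put $b=\lfloor j/h\rfloor$, and choose the digits.
2. For $a\le b$, choose $z_a$ and compute $e_a$ as above. For $a>b$, set $e_a=(c_{ha}-\xi_a)\bmod M$.
3. Simulate the $j$-truncated run with the resulting coefficients, cutting it off at the algorithm's polynomial time bound.
4. Accept if the run stops at a query with a threshold in $J_{j+1}$.

The simulation takes polynomial time, because levels $0,\dots,j$ require only the vectors $z_0,\dots,z_b$.

If the $\xi_a$ are subset sums, the coefficients have the correct distribution. The acceptance probability is then the average of $\Pr[A_j]$ over $j$.

If the $\xi_a$ are uniform, the coefficients $e_a$ with $a>b$ are uniform and independent of the digits, of $r$, and of $z_0,\dots,z_b$. The rest of the input, and the levels $0,\dots,j$, involve no digit beyond $s_j$, because $hb\le j$. By Lemma 5(b), the acceptance probability is at most $1/2$.

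Hence the average of $\Pr[A_j]$ is at most $1/2+o(1)$. Lemma 5(a) gives $\mathbb E[T]\ge(1/6-o(1))(K-1)$. Choosing $m$ as in Theorem 4 completes the proof. □

## 5 Conclusion

For linear BOCO problems in $n$ binary variables, all KS solutions can be found with $O(\min\{n\log n,\log U,N\})$ $\epsilon$-constraint subproblems. The weakly polynomial guarantee of [16] thus becomes strongly polynomial whenever the $\epsilon$-constraint problem is, and the weighted-sum problem is no longer needed. Among algorithms based on box queries, this number is optimal when the coefficients are hidden. Under Hypothesis 2, it is also optimal among polynomial-time algorithms that know them.

Two questions remain open. Our lower bounds concern algorithms with only box-query access to $\mathcal X$, so a method that exploits a particular feasible set, or queries other linear functions, might use fewer subproblems. Also, we do not know whether the factor $d$ in the bound $O(dn\log n)$ of Theorem 3 is necessary.

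## References

[1] J. L. Bentley and A. C.-C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5(3):82–87, 1976.

[2] C. Büsing, K.-S. Goetzmann, J. Matuschke, and S. Stiller. Reference point methods and approximation in multicriteria optimization. arXiv:1207.3165, 2012.

[3] D. G. Cantor and W. H. Mills. Determination of a subset from certain combinatorial properties. *Canadian Journal of Mathematics*, 18:42–48, 1966.

[4] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.

[5] M. Ehrgott. *Multicriteria Optimization*. Springer, 2005.

[6] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1):49–65, 1987.

[7] M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *Integer Programming and Combinatorial Optimization (IPCO)*. Springer, 2017.

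[8] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3):484–492, 1994.

[9] H. Imai. Individual monotonicity and lexicographic maxmin solution. *Econometrica*, 51(2):389–401, 1983.

[10] R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9(4):199–216, 1996.

[11] E. Kalai and M. Smorodinsky. Other solutions to Nash's bargaining problem. *Econometrica*, 43(3):513–518, 1975.

[12] N. Katoh. An efficient algorithm for a bicriteria single-machine scheduling problem. IIASA Working Paper WP-87-100, 1987.

[13] B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 8:477–490, 1965.

[14] V. Lyubashevsky, A. Palacio, and G. Segev. Public-key cryptographic primitives provably as secure as subset sum. In *Theory of Cryptography (TCC)*. Springer, 2010.

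[15] R. Nagahisa and M. Tanaka. An axiomatization of the Kalai-Smorodinsky solution when the feasible sets can be finite. *Social Choice and Welfare*, 19:751–761, 2002.

[16] T. L. Nguyen, V. H. Nguyen, and M. H. Nguyen. A Kalai-Smorodinsky approach for bi-objective combinatorial optimization. Manuscript.

[17] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, volume 1, pages 429–478. Kluwer, 1998.

[18] A. S. Schulz and R. Weismantel. The complexity of generic primal algorithms for solving general integer programs. *Mathematics of Operations Research*, 27(4):681–692, 2002.
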